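\documentclass[a4paper,12pt]{article}

\newenvironment{proof}{\noindent {\bf Proof:\;}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Universality and complexity of value functions in polynomial optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which functions are value functions of finite-horizon optimal control problems with rational polynomial data, a polytopic control set and inactive state constraints. Every Lipschitz semiconcave function on a cube that can be evaluated to $b$ bits in space $O(b)$ and time $2^{o(b)}$ is shown to be such a value function, once state variables on which it does not depend are added. The identity is exact and holds on a full-dimensional cube of initial conditions. More generally, we give a necessary condition and a sufficient condition that differ only by the constant in the exponent of a running time. It follows that evaluating the value function of one fixed problem is PSPACE-complete, and that a value function can be smooth and nowhere analytic. Moreover, every convex body satisfying a similar computability condition is a projection of the feasible set of the linear program on occupation measures.
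\end{abstract}

\section{Motivation}

In \cite{lhpt08}, the moment-sum-of-squares (SOS) hierarchy of \cite{l01} was carried over from polynomial optimization to polynomial optimal control, through a linear program (LP) on occupation measures. In \cite{hp14}, D. Henrion and E. Pauwels showed that maximizing sequences of the dual LP approach the value function along optimal trajectories, and that a single LP does so for a whole set of initial conditions. Convergence rates for such hierarchies were later obtained in \cite{khj17,stl24}. They depend on the regularity of the value function, and this raises a basic question: what does the polynomial nature of the data imply for this function?

In the static case it implies a great deal. The value is a semialgebraic function of the parameters, its first $b$ bits can be computed in time polynomial in $b$ when the dimension is fixed \cite{r92}, and the hierarchy generically terminates \cite{n14}. Polynomial differential equations can also be solved in polynomial time on a fixed interval \cite{bgp11}. In optimal control much less is known. Without state constraints the value function is Lipschitz and semiconcave, as it is for any smooth data \cite{cs04}. Optimal cost functions need not be subanalytic \cite{ls85}, but in some important classes they are smooth on an open dense set \cite{a09}.

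The purpose of this paper is to answer the question for problems with rational data, a polytopic control set and inactive state constraints. A semiconcave function is a lower envelope of paraboloids. We prove that, for a value function, the coefficients of the paraboloids can be recognized to $b$ bits by a nondeterministic machine in space $O(b)$ and time $O(2^{\alpha b})$, for every $\alpha>1$. Conversely, every envelope with this property for some $\alpha<1/20$ is exactly a value function, on a full-dimensional cube of initial conditions in a larger state space. Thus, when the dimension is free, polynomial data add nothing to semiconcavity and Lipschitz continuity except a bound on computational resources. In particular, there is one problem whose value function is PSPACE-complete to evaluate. Unless $\mathrm{P}=\mathrm{PSPACE}$, no method, conic or otherwise, evaluates it to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. We do not close the gap between the exponents $1/20$ and $1$. Our problems have many states and specially chosen coefficients, and we make no claim about low dimensions or generic data.

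The earlier lower bounds that we know are of a different kind. They concern data given by an oracle \cite{ct89}, particular approximation schemes \cite{gmq11}, or families of systems whose description is part of the input \cite{bt00}. The closest one is the PSPACE-completeness of Lipschitz differential equations \cite{k10}, where the computation is built into a non-analytic right-hand side. Polynomial differential equations can simulate Turing machines \cite{gcb08} and approximate arbitrary continuous functions \cite{bp20}, using unbounded time or freely chosen real initial data. Discontinuous systems can perform infinitely many steps in finite time \cite{am98}. In our setting time, states and controls are bounded, and the cost is smooth. The rules of a computation can therefore only be encouraged by a smooth penalty, and a small violation will normally gain at first order what it loses at second order. The main point of the proof is to cancel this gain exactly. We combine counter machines \cite{m67,fmr68} with an adjoint correction, an idea borrowed from exact augmented Lagrangians \cite{dg79} and from the numerical analysis of functionals \cite{pg00}.

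\section{Polynomial optimal control}

We use the polynomial optimal control problem (POCP) of \cite{hp14} on the time interval $[0,1]$:
\begin{equation}\label{pocp}
\begin{array}{llll}
v^*(x_0) & := & \inf_u & \displaystyle \int_0^1 l(x(t),u(t))dt + l_T(x(1)) \\
&& \mathrm{s.t.} & \dot{x}(t) = f(x(t),u(t)), \:\: x(0) = x_0 \\
&&& x(t) \in X, \:\: u(t) \in U, \:\: t \in [0,1].
\end{array}
\end{equation}
Controls are measurable, and initial conditions range over the cube $X_0:=[0,1]^n$. All the problems in this paper satisfy the following assumption.

\begin{assumption}[Rational data, inactive state constraints]\label{free}
The polynomials $f$, $l$ and $l_T$ have rational coefficients, and $U\subset\R^m$ is a polytope with rational vertices. The set $X\subset\R^n$ is a box whose interior contains the trajectory issued from any point of $X_0$ under any control with values in $U$.
\end{assumption}

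In particular there is no relaxation gap, and the primal and dual LPs of \cite{hp14} both have value $v^*(x_0)$, see \cite{v93} and \cite[Lemmas 2 and 3]{hp14}.

A function $g$ on $[0,1]^d$ is semiconcave if $g(\theta)-\Lambda|\theta|^2$ is concave for some $\Lambda$. We write $|\cdot|$ for the Euclidean norm and $\dist$ for the distance to a set in the maximum norm. For background on Turing machines and complexity classes, see e.g.\ \cite{p94}.

\section{Envelopes of paraboloids}

The following is a nondeterministic version of the usual notion of complexity for compact sets, see e.g.\ \cite{w00}.

\begin{definition}[Recognizable set]
Let $\alpha>0$. A nonempty compact set $K\subset\R^D$ is $\alpha$-recognizable if there is a nondeterministic Turing machine with the following behavior. Given an integer $b\geq1$ and a point $y\in2^{-b}\Z^D$ with $|y|\leq 2^b$, it uses space $O(b)$ and time $O(2^{\alpha b})$ on every branch. It has an accepting branch if $\dist(y,K)\leq2^{-b}$, and it has none if $\dist(y,K)>2^{1-b}$.
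\end{definition}

Let ${\mathscr V}_\alpha$ denote the class of functions of the form
\begin{equation}\label{envelope}
g(\theta)=\Lambda|\theta|^2+\min_{y\in K}\,(y_0+y_1\theta_1+\cdots+y_d\theta_d),\quad \theta\in[0,1]^d
\end{equation}
where $\Lambda\in\mathbb N$ and $K\subset\R^{d+1}$ is $\alpha$-recognizable. Without the condition on $K$, this is the classical representation of Lipschitz semiconcave functions on which max-plus methods rely \cite{gmq11}.

\subsection{Value functions}

\begin{lemma}[Necessary condition]\label{necessary}
Under Assumption \ref{free}, for every $d\leq n$ and every $\alpha>1$, the function $\theta\in[0,1]^d\mapsto v^*(\theta,0)$ belongs to ${\mathscr V}_\alpha$.
\end{lemma}

\begin{proof}
Let $F_u(\theta)$ be the cost of the control $u$ from the initial condition $(\theta,0)$. By Gronwall's lemma, $F_u$ and its first two derivatives are bounded independently of $u$. Hence there is an integer $\Lambda$ such that the paraboloid $\Lambda|\theta|^2+y_0+\sum_iy_i\theta_i$ tangent to $F_u$ at any point $\bar\theta\in[0,1]^d$ lies above $F_u$ on $[0,1]^d$. Let $K$ be the closure of the set of vectors $y$ obtained from all $u$ and $\bar\theta$. Then (\ref{envelope}) holds for $g=\inf_uF_u$.

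Append to the state the running cost, and the derivatives of both with respect to $\theta$. This gives a polynomial system $\dot\xi=A(\xi)\pi(u)$ with bounded trajectories, where $\pi(u)$ is a vector of monomials, and $y$ is a polynomial function of $\bar\theta$ and $\xi(1)$. Euler's scheme with step $\Delta t$, applied with the averages of $\pi(u)$ over the steps, has error $O(\Delta t)$ uniformly in $u$. By Carath\'eodory's theorem, each average is a convex combination of a bounded number of points of $\pi(U)$. Conversely, any sequence of such combinations comes from a piecewise constant control.

The machine takes $\Delta t=2^{-b-b_0}$, for a large constant $b_0$, and guesses $\bar\theta$ to precision $\Delta t$. It runs the scheme with rounding errors $O(\Delta t^2)$, guessing at each step the points of $U$ and their weights to precision $\Delta t$. Every computed vector is then within $2^{-b}/2$ of $K$, and every point of $K$ is within $2^{-b}/2$ of a computed vector. The machine accepts if its result is within $\frac32 2^{-b}$ of the input. It stores a bounded number of numbers with $O(b)$ bits, and it takes time $2^bb^{O(1)}$.
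\end{proof}

\subsection{Computable semiconcave functions}

We say that $g:[0,1]^d\to\R$ is computable in linear space and subexponential time if a deterministic machine, given $b$ and $\theta\in2^{-b}\Z^d\cap[0,1]^d$, returns $g(\theta)$ within $2^{-b}$ in space $O(b)$ and time $2^{o(b)}$.

\begin{lemma}[Deterministic criterion]\label{criterion}
If $g$ is Lipschitz, semiconcave, and computable in linear space and subexponential time, then $g\in{\mathscr V}_\alpha$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Choose integers $\Lambda$ and $B$ such that $\varphi:=g-\Lambda|\cdot|^2$ is concave and has a supergradient in $[-B,B]^d$ at every point. The function $\psi(p):=\max_\theta(\varphi(\theta)-p\cdot\theta)$ is Lipschitz, and (\ref{envelope}) holds with $K=\{(\psi(p),p):p\in[-B,B]^d\}$. To recognize this graph it suffices to evaluate $\psi$ to $b+O(1)$ bits at a bounded number of grid points near the input.

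Partial maxima of a Lipschitz concave function on a cube are again Lipschitz and concave, so we can maximize over one variable at a time. For a concave function on an interval, evaluate it with error at most $\eta$ at one quarter and at three quarters of the interval, and discard the outer quarter next to the smaller result. By concavity, the maximum decreases by at most $4\eta$. After $O(b)$ such steps with $\eta=2^{-2b}$, the maximum is known to $b$ bits, and all the points used have $O(b)$ bits. Nesting this search $d$ times takes space $O(b)$ and $O(b^d)$ evaluations of $g$ to $O(b)$ bits.
\end{proof}

\section{Realization of recognizable sets}

Throughout this section, $K\subset\R^D$ is $\alpha$-recognizable with $\alpha<1/20$. We construct a control system that produces the points of $K$ at no cost, and that pays for any other output at least its distance to $K$. We start in discrete time, pass to a continuous time $\sigma\in[0,\infty)$, and finally compress this half-line into a bounded interval. We use the notation
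\[
s:=\frac1{1+\sigma},\qquad \bar p:=1-\cos\sigma,\qquad I_k:=[2\pi k,2\pi(k+1)],\qquad \varepsilon_k:=\int_{I_k}s^{20}\bar p^3d\sigma.
\]
Note that $\varepsilon_k$ lies between two positive multiples of $(1+k)^{-20}$.

\subsection{Counter machines}

A counter machine consists of an initial vector $c^0\in\{0,1\}^q$ and of instructions $j=1,\ldots,N$. Instruction $j$ has an update $\Delta_j\in\Z^q$, an output $o_j\in{\mathbb Q}^D$, and a set $Z_j\subset\{1,\ldots,q\}$ of tested counters, on which $\Delta_j$ vanishes. A run is a finite or infinite sequence $j_0,j_1,\ldots$ such that, for every $k$,
\[
c^k_i=0 \:\text{ for } i\in Z_{j_k},\qquad c^{k+1}:=c^k+\Delta_{j_k}\geq0.
\]
The output of the run is $\sum_k\varepsilon_ko_{j_k}$.

\begin{lemma}[Digit expansion]\label{digits}
There is a counter machine such that every point of $K$ is the output of an infinite run, and the output of every run of length $L$ is within $O((1+L)^{-20})$ of $K$.
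\end{lemma}

\begin{proof}
We can assume that $\alpha\geq1/40$. Let $\chi:=(1-20\alpha)/2>0$.

{\it Finite control.} We use one counter per control state. Exactly one of them holds a token, and each instruction moves the token from its source state to its target state. These two states are distinct if the parity of $k$ is included in the state. Nonnegativity then allows an instruction only in its source state. To branch on whether a counter is zero, we offer two instructions, one which tests it and one which decrements it.

{\it Stacks.} As in \cite{m67,fmr68}, a Turing tape is a pair of stacks, and a stack is an integer written with nonzero digits in some base $G$. Pushing and popping are multiplication and division by $G$. With a scratch counter, they take a number of instructions proportional to the integer. To make them faster, we deal the symbols of each stack cyclically among $r$ counters, and keep the height modulo $r$ in the finite control. For a stack of height $H$ the integers are then at most $G^{H/r+1}$. Hence, given a nondeterministic Turing machine working in space $O(\nu)$, we can choose $r$ so that each of its steps takes $O(2^{\chi\nu})$ instructions.

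{\it Timer.} Two more counters, called active and passive, start at zero. Some instructions are called emitting. They test the active counter, add $1$ to the passive one, and exchange the two roles. All other instructions have zero output, subtract $1$ from the active counter and add $2$ to the passive one. By induction, in every run the $\nu$-th emission takes place at step $k=2^\nu-2$, and exactly $2^\nu-1$ instructions separate it from the next one. Let $e_\nu:=\varepsilon_{2^\nu-2}$. The ratios $e_{\nu-1}/e_\nu$ are bounded, and $e_\nu\leq2^{-20\nu}/4$ for $\nu\geq2$.

{\it Program.} Fix a large integer $B$. At the $\nu$-th emission the machine outputs a freely chosen digit $\zeta_\nu\in\{-B,\ldots,B\}^D$ and records it. Let $y^\nu:=e_1\zeta_1+\cdots+e_\nu\zeta_\nu$. For $\nu$ below a threshold $\nu_0$, the digits are kept in the finite control and the machine just waits for the next emission. For $\nu\geq\nu_0$ it sets $b:=20\nu$, computes a point of $2^{-b}\Z^D$ within $\frac342^{-b}$ of $y^\nu$, and runs the recognizer of $K$ on this point. If the recognizer accepts, the machine waits for the next emission. Otherwise no further emission is allowed.

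This computation fits between two emissions. Indeed, the derivatives of any fixed order of $s^{20}\bar p^3$ are bounded on $[0,\infty)$. A composite Newton--Cotes rule of order $100$ with $2^{\lceil\nu/4\rceil}$ panels therefore gives $e_1,\ldots,e_\nu$, one after the other, with error $O(2^{-25\nu})$. The number $\pi$ and the cosines are obtained from power series in polynomial time and linear space. Together with the recognizer, this is a Turing computation in space $O(\nu)$ and time $O(2^{20\alpha\nu})$. Its simulation takes $O(2^{(1-\chi)\nu})$ instructions, which is less than $2^\nu-1$ if $\nu_0$ is large.

{\it Conclusion.} Given $y\in K$, let $\zeta_\nu$ be an integer vector nearest to $(y-y^{\nu-1})/e_\nu$, where $y^0=0$. Then $y^\nu$ is within $e_\nu/2$ of $y$, and the digits are bounded uniformly in $y$, which fixes $B$. Every call of the recognizer has an accepting branch, so we obtain an infinite run with output $y$. Conversely, consider a run of length $L$ whose last emission has index $\nu>\nu_0$. The previous call was accepted, so $\dist(y^{\nu-1},K)\leq3\cdot2^{-20(\nu-1)}$. Since $|y^\nu-y^{\nu-1}|=O(2^{-20\nu})$ and $L\leq2^{\nu+1}$, the estimate follows. The remaining runs are finite in number.
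\end{proof}

It is essential that the exponent $20$ does not depend on $K$. A recognizer which needs more memory only requires more counters.

\subsection{Simulation in continuous time}

Fix the machine of Lemma \ref{digits}, and define the polyhedra
\[
C_j:=\{c\in\R^q \::\: c_i\geq-1 \text{ for all } i, \:\: c_i\leq1 \text{ for } i\in Z_j\}.
\]
A path consists of locally absolutely continuous functions of $\sigma\in[0,\infty)$, namely a clock $z\in\mathbb C$, a selector $h\in\R$, counters $c\in\R^q$ and an adjoint variable $\lambda\in{\mathbb C}^D$, together with measurable functions $\beta$ in the unit simplex of $\R^N$ and $w_j\in C_j$. We require that
\begin{equation}\label{growth}
(z,h,c)(0)=(1,0,6c^0),\qquad |(z,h,c,\lambda)|\leq Ms^{-2},\qquad |(z',h',c')|\leq Ms^{-1}
\end{equation}
where the prime denotes the derivative with respect to $\sigma$. The constant $M$ is arbitrary. Until the end of Section \ref{sec:adjoint}, implied constants depend only on $M$, $K$ and the machine. The counters will move in multiples of $2\pi$, and the tolerances in $C_j$ allow us to start them from the rational vector $6c^0$.

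Let $p:=1-\re z$, $\Delta_\beta:=\sum_j\beta_j\Delta_j$ and $o_\beta:=\sum_j\beta_jo_j$. We introduce the residuals
\[
\rho:=z'-\ii z,\qquad \kappa:=\lambda'+(\ii-19s)\lambda-3sp^2o_\beta
\]
and the density
\[
E:=|\rho|^2+(1-s)|\kappa|^2+|c'-p\Delta_\beta|^2+\sum_{j=1}^N\beta_j\left((h-jp)^2+|c-w_j|^2\right).
\]
The penalty and the output of the path are
\begin{equation}\label{JY}
J:=\int_0^\infty s^9E\,d\sigma,\qquad Y:=\int_0^\infty\left(s^{20}p^3o_\beta-s^{19}\re(\rho\lambda)\right)d\sigma.
\end{equation}
By (\ref{growth}), the integrand of $Y$ is $O(s^{14})$. Since $s'=-s^2$, the definition of $\kappa$ can also be written
\begin{equation}\label{adjoint}
(s^{19}\lambda)'+\ii s^{19}\lambda=3s^{20}p^2o_\beta+s^{19}\kappa.
\end{equation}

Given instructions $j_0,j_1,\ldots$, let $\bar\beta$ be equal on $I_k$ to the $j_k$-th vertex of the simplex, and let $\bar c$ solve $\bar c'=\bar p\Delta_{\bar\beta}$ with $\bar c(0)=6c^0$. Then $\bar c$ moves along a segment on each $I_k$, and
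\begin{equation}\label{lattice}
\bar c(2\pi k)=2\pi c^k-(2\pi-6)c^0,\qquad c^k=c^0+\Delta_{j_0}+\cdots+\Delta_{j_{k-1}}.
\end{equation}

\begin{lemma}[From runs to paths]\label{complete}
Every $y\in K$ is the output of a path with $J=0$. Along this path, $z'$, $h'$, $c'$, $\lambda$ and $\lambda'$ are bounded, and so are $z''$, $h''$ and $c''$ on $I_0$, by a constant independent of $y$.
\end{lemma}

\begin{proof}
Take an infinite run with output $y$. Let $z:=e^{\ii\sigma}$, $\beta:=\bar\beta$, $c:=\bar c$, and $h:=j_k\bar p$ on $I_k$. The function $h$ is continuous because $\bar p$ vanishes at the endpoints of $I_k$. By (\ref{lattice}) we have $\bar c\in C_{j_k}$ on $I_k$, so we can take $w_{j_k}:=\bar c$ there, and $w_j:=0$ for the other indices. Finally, let
\[
\lambda(\sigma):=-3(1+\sigma)^{19}\int_\sigma^\infty e^{\ii(\varsigma-\sigma)}(1+\varsigma)^{-20}\,\bar p(\varsigma)^2\,o_{\bar\beta(\varsigma)}\,d\varsigma.
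\]
This function is bounded and it satisfies (\ref{adjoint}) with $\kappa=0$, so $\lambda'$ is bounded as well. Hence $E=0$ and $Y=\sum_k\varepsilon_ko_{j_k}=y$. The other bounds are clear.
\end{proof}

For an arbitrary path, the clock error $\delta:=z-e^{\ii\sigma}$ solves $\delta'=\ii\delta+\rho$ with $\delta(0)=0$, and $\bar p-p=\re\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{clock}
|\delta(\sigma)|^2\leq\sigma\int_0^\sigma|\rho|^2\leq\sigma s^{-9}J=(1-s)s^{-10}J.
\end{equation}

\begin{lemma}[From paths to runs]\label{sound}
There is a constant $\eta>0$ with the following property. If a path and an integer $L$ satisfy $L^{13}J\leq\eta$, then there is a run $j_0,\ldots,j_{L-1}$ such that
\begin{equation}\label{bits}
\int_{I_k}|\beta-\bar\beta|\,\bar p^3d\sigma=O((1+k)^{10}J),\quad 0\leq k<L.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k<L$ and let $r:=1+k$. Then $\int_{I_k}E=O(r^9J)$ and $r^{10}J\leq\eta$. The function
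\[
\phi:=\min_j\left((h-jp)^2+\dist(c,C_j)^2\right)^{1/2}
\]
satisfies $\phi^2\leq E$, and by (\ref{growth}) it has Lipschitz constant $O(r)$ on $I_k$. If it reaches a level $a\leq1$, then $\int_{I_k}\phi^2$ is at least a fixed multiple of $a^3/r$. For small $\eta$ it follows from this and from (\ref{clock}) that
\[
\phi\leq\gamma_k \quad\text{and}\quad |\delta|\leq\gamma_k \quad\text{on } I_k,\qquad \gamma_k:=C(r^{10}J)^{1/3}
\]
for a constant $C$.

Let $I_k^\circ$ be the subinterval of $I_k$ on which $\bar p>4(N+1)\gamma_k$. It is nonempty if $\eta$ is small. The $N$ sets $\{\sigma\in I_k^\circ:|h-j\bar p|\leq(N+1)\gamma_k\}$ are relatively closed and disjoint, and they cover $I_k^\circ$. By connectedness only one of them is nonempty, and we call its index $j_k$. On $I_k^\circ$ this index achieves the minimum defining $\phi$, so that $\dist(c,C_{j_k})\leq\gamma_k$. For $j\neq j_k$ we have $|h-jp|\geq\bar p-(2N+1)\gamma_k\geq\bar p/2$ on $I_k^\circ$, and therefore
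\[
(1-\beta_{j_k})\,\bar p^2\leq4E \quad\text{on } I_k^\circ.
\]
On the rest of $I_k$ it holds $\bar p^3=O(\gamma_k^3)$. Since $|\beta-\bar\beta|\leq2(1-\beta_{j_k})$, this proves (\ref{bits}).

It remains to check that the $j_k$ form a run. By (\ref{bits}) and H\"older's inequality, $\int_{I_k}|\beta-\bar\beta|\,\bar p=O(\gamma_k)$. Each of the three terms in
\[
c'-\bar c'=(c'-p\Delta_\beta)+(p-\bar p)\Delta_\beta+\bar p(\Delta_\beta-\Delta_{\bar\beta})
\]
thus has norm $O(\gamma_k)$ in $L^1(I_k)$. Summing over $k<L$, we get
\[
|c-\bar c|=O((L^{13}J)^{1/3})=O(\eta^{1/3}) \quad\text{on } [0,2\pi L].
\]
Moreover $\bar c$ moves by $O(\gamma_k)$ on $I_k\setminus I_k^\circ$. For small $\eta$, the values of $\bar c$ at both endpoints of $I_k$ are therefore within $1$ of $C_{j_k}$. By (\ref{lattice}) this gives $2\pi c^k_i\geq-2$ and $2\pi c^{k+1}_i\geq-2$ for all $i$, and $2\pi c^k_i\leq3$ for $i\in Z_{j_k}$. Since $c^k$ and $c^{k+1}$ are integer vectors, they are nonnegative and the tested counters vanish.
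\end{proof}

\subsection{Adjoint correction}\label{sec:adjoint}

By (\ref{clock}), the clock can be wrong by an amount of order $\sqrt J$, and this error passes to the first term of $Y$. No multiple of the penalty would compensate for it. The second term of $Y$ removes it.

\begin{lemma}[Second-order accuracy]\label{exact}
Every path satisfies $\dist(Y,K)=O(J)$.
\end{lemma}

\begin{proof}
We can assume that $J$ is finite. Let $L\geq0$ satisfy $L^{13}J\leq\eta$, and take the run given by Lemma \ref{sound}. From (\ref{adjoint}) and $\delta'=\ii\delta+\rho$ we get
\[
(s^{19}\delta\lambda)'=3s^{20}p^2\delta\,o_\beta+s^{19}\delta\kappa+s^{19}\rho\lambda.
\]
Taking real parts and using $\re\delta=\bar p-p$, we can write the integrand of $Y$ as
\begin{equation}\label{identity}
s^{20}\left(p^3+3p^2(\bar p-p)\right)o_\beta+s^{19}\re(\delta\kappa)-\re(s^{19}\delta\lambda)'.
\end{equation}
We integrate the three terms over $[0,2\pi L]$, where $\delta$ and $p$ are bounded by (\ref{clock}).

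In the first term, $p^3+3p^2(\bar p-p)=\bar p^3+O(|\delta|^2)$. By (\ref{clock}) and (\ref{bits}), its integral is
\[
\sum_{k<L}\varepsilon_ko_{j_k}+O\left(J\int_0^\infty s^{10}d\sigma+J\sum_{k\geq0}(1+k)^{-10}\right)=\sum_{k<L}\varepsilon_ko_{j_k}+O(J).
\]
In the second term, (\ref{clock}) gives $|\delta||\kappa|\leq(1-s)|\kappa|^2+s^{-10}J\leq E+s^{-10}J$, so the integral is $O(J)$. The third term contributes only its boundary value at $2\pi L$, which is $O((1+L)^{-17})$ by (\ref{growth}).

The part of $Y$ coming from $\sigma\geq2\pi L$ is $O((1+L)^{-13})$, since the integrand is $O(s^{14})$. Together with Lemma \ref{digits}, these estimates yield
\[
\dist(Y,K)=O\left(J+(1+L)^{-13}\right).
\]
If $J=0$, let $L\to\infty$. Otherwise take the largest admissible $L$, for which $(1+L)^{-13}<J/\eta$.
\end{proof}

\subsection{Reduction to a finite horizon}

We now convert paths into controlled trajectories. The change of variables below sends $\sigma=\infty$ to a finite time. It also collapses the state space at $\sigma=0$, so that the initial conditions in (\ref{growth}) hold wherever the trajectory starts.

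\begin{theorem}[Exact penalty for a recognizable set]\label{penalty}
Let $K\subset\R^D$ be $\alpha$-recognizable with $\alpha<1/20$. There are a system $\dot x=f(u)$, $u\in U$, with $f$ affine and satisfying Assumption \ref{free}, and polynomials $P\in{\mathbb Q}[x,u]$ and $Q\in{\mathbb Q}[x,u]^D$, such that the following holds for every initial condition in $X_0$.
\begin{enumerate}
\item[(i)] Every control satisfies $\dist(\int_0^1Q\,dt,K)\leq\int_0^1P\,dt$.
\item[(ii)] For every $y\in K$ there is a control with $\int_0^1Q\,dt=y$ and $\int_0^1P\,dt=0$.
\end{enumerate}
The degrees of $P$ and $Q$ are bounded by an absolute constant.
\end{theorem}

\begin{proof}
We work on a time interval of length $2$. The states are $\tau\in\R$ and two real vectors $\xi$ and $\omega$, of the same real dimensions as $(z,h,c)$ and $\lambda$. They satisfy
\[
\dot\tau=1,\qquad \dot\xi=u_\xi,\qquad \dot\omega=u_\omega
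\]
where the components of $u_\xi$ and $u_\omega$ lie in $[-B,B]$. Initially $\tau\in[-1,-1/2]$ and the other states lie in $[-1,1]$. Thus $\tau$ always sweeps through $[0,1]$. The remaining controls are $\beta$ in the simplex, a gate $a\in[0,1]$, and slacks $\hat w_{ji}$, which lie in $[-1,1]$ if $i\in Z_j$ and in $[0,B]$ otherwise.

{\it Change of variables.} For $\tau\in[0,1)$ let $s=1-\tau^2$, so that $\sigma=\tau^2/s$ and $d\sigma=2\tau s^{-2}d\tau$. Define
\[
(z,h,c):=(1,0,6c^0)+\sigma(1+\sigma)\,\xi,\qquad \lambda:=s^{-2}\omega
\]
and let $w_{ji}:=\hat w_{ji}$ if $i\in Z_j$, and $w_{ji}:=-1+\hat w_{ji}/s$ otherwise. Since $\sigma(1+\sigma)=\tau^2/s^2$, we have
\begin{equation}\label{derivatives}
(z',h',c')=(1+2\sigma)\,\xi+\frac\tau2\,u_\xi,\qquad \lambda'=\frac2s\,\omega+\frac1{2\tau}\,u_\omega.
\end{equation}
Hence every trajectory defines a path, with a constant $M$ in (\ref{growth}) which depends only on $B$ and on the machine.

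Conversely, the paths of Lemma \ref{complete} come from trajectories if $B$ is a large enough integer. Indeed, along them $\xi=O(s)$, so $\tau u_\xi$ is bounded by (\ref{derivatives}). On $I_0$, Taylor's formula gives $\tau u_\xi=O(\sigma)=O(\tau^2)$. Thus $u_\xi$ is bounded. So are $\omega=s^2\lambda$, $u_\omega=2\tau(\lambda'-2s\lambda)$ and the slacks. The values of $\xi$ and $\omega$ required at $\tau=0$ are bounded, so they can be reached from any initial condition while $\tau<0$. We fix such a $B$.

{\it Polynomiality.} Since $1-s=\tau^2$, the factor $1/\tau$ in $\lambda'$ disappears from $E$. The expressions which are squared in $E$ then have denominators dividing $s^3$, so $s^6E$ is a polynomial in the states and controls. The integrand of $Y$ is $s^{14}$ times a polynomial. Consequently
\[
J=\int_0^1\tau(1-\tau)\,\hat P\,d\tau,\qquad Y=\int_0^1\tau(1-\tau)\,\hat Q\,d\tau
\]
where $\hat P$ and $\hat Q$ are polynomials with rational coefficients and absolutely bounded degrees, which do not involve $a$.

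{\it Gate.} Let $R$ be an integer such that $|\hat P|\leq R-1$ along all trajectories, and let
\[
P:=a\,\tau(1-\tau)(\hat P-R)+\frac R{12},\qquad Q:=a\,\tau(1-\tau)\,\hat Q.
\]
Let $\bar a$ be the indicator function of $\{0\leq\tau\leq1\}$. Then $e:=(\bar a-a)\tau(1-\tau)$ is nonnegative. Integrating over the whole time interval and using $\int_0^1\tau(1-\tau)d\tau=1/6$, we find
\[
\int P\,dt=J+\int e\,(R-\hat P)\,dt\geq J+\int e\,dt,\qquad \int Q\,dt=Y-\int e\,\hat Q\,dt.
\]
By Lemma \ref{exact}, $\dist(\int Q\,dt,K)=O(\int P\,dt)$, which gives (i) after multiplying $P$ by a large integer. The choice $a=\bar a$ and Lemma \ref{complete} give (ii). An affine change of variables brings the time interval to $[0,1]$ and the box of initial conditions to the unit cube.
\end{proof}

\section{Value functions over a set of initial conditions}

Let us say that $g:[0,1]^d\to\R$ is realizable if there is a POCP (\ref{pocp}) with $n\geq d$ states, satisfying Assumption \ref{free}, such that
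\[
v^*(x)=g(x_1,\ldots,x_d)\quad\text{for all } x\in[0,1]^n.
\]
We can now state the main result.

\begin{theorem}[Value functions of polynomial optimal control]\label{main}
Every realizable function belongs to ${\mathscr V}_\alpha$ for all $\alpha>1$. Every function which belongs to ${\mathscr V}_\alpha$ for some $\alpha<1/20$ is realizable. In the latter case the dynamics can be chosen affine in the control and independent of the state, the degrees of the costs are bounded by an absolute constant, and the infimum in (\ref{pocp}) is attained.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{necessary}. For the second one, write $g$ as in (\ref{envelope}) and apply Theorem \ref{penalty} to $K$, with $Q=(Q_0,\ldots,Q_d)$. Add $d$ constant states $\theta$ in front of the others, and let
\[
l:=(d+1)P+Q_0+\theta_1Q_1+\cdots+\theta_dQ_d,\qquad l_T:=\Lambda|\theta|^2.
\]
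For $\theta\in[0,1]^d$, the map $y\mapsto y_0+\sum_iy_i\theta_i$ has Lipschitz constant at most $d+1$ in the maximum norm. By (i), every control therefore costs at least $g(\theta)$. By (ii), applied to a minimizer $y$ in (\ref{envelope}), some control costs exactly $g(\theta)$.
\end{proof}

Functions of the form (\ref{envelope}) are Lipschitz and semiconcave. Combining Theorem \ref{main} with Lemma \ref{criterion}, we thus obtain an exact characterization within a large class of computable functions.

\begin{theorem}[Universality]\label{universal}
Let $g:[0,1]^d\to\R$ be computable in linear space and subexponential time. Then $g$ is realizable if and only if it is Lipschitz and semiconcave.
\end{theorem}

\section{Illustrations}

With Theorem \ref{universal}, examples are obtained by writing down the desired value function. The first subsection concerns all algorithms, and the other two concern the dual and primal LPs of \cite{hp14}.

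\subsection{Complexity of a single problem}

For a fixed POCP, the evaluation problem is the following: given $b$ in unary and $x\in X_0\cap2^{-b}\Z^n$, compute $v^*(x)$ within $2^{-b}$. By a sub-box we mean a box with nonempty interior contained in $X_0$.

\begin{corollary}[PSPACE-completeness]
Under Assumption \ref{free}, the evaluation problem can be solved in space $O(b^2)$. There is a POCP satisfying Assumption \ref{free} for which it is PSPACE-hard, even when $x$ is restricted to any fixed sub-box.
\end{corollary}

\begin{proof}
Apply Lemma \ref{necessary} with $d=n$. We can evaluate (\ref{envelope}) by minimizing over the accepted points of a bounded grid of mesh $2^{-b-O(1)}$. By Savitch's theorem, acceptance is decidable in deterministic space $O(b^2)$.

For hardness, let $A\subset\{0,1\}^*$ be a PSPACE-complete language decidable in linear space, such as the true quantified Boolean formulas. Let $W_\ell(\theta)$ be the word formed by the binary digits $\ell+1,\ldots,2\ell$ of $\theta$, and let $S$ be the function of period $1$ equal to $16\theta^2(1-\theta)^2$ on $[0,1]$. Define
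\[
g(\theta):=\sum_{\ell\geq4}2^{-\ell^3}\,{\bf 1}_A(W_\ell(\theta))\,S(4^\ell\theta).
\]
The $\ell$-th term is continuously differentiable, and its derivative has Lipschitz constant $O(16^\ell2^{-\ell^3})$. Hence $g$ is Lipschitz and semiconcave. To evaluate it to $b$ bits we need only the terms with $\ell=O(b^{1/3})$, which takes space $O(b)$ and time $2^{O(b^{1/3})}$. So $g$ is realizable by Theorem \ref{universal}.

Given a sub-box and a word $W$ of large length $\ell$, form $\theta$ from $\ell$ digits which place it in the first side of the sub-box, followed by $W$ and by a final digit $1$. At this point the terms of index greater than $\ell$ vanish, and the $\ell$-th term equals $2^{-\ell^3}{\bf 1}_A(W)$. The earlier terms are integer multiples of $2^{-(\ell-1)^3-4(2\ell+1)}$, hence even multiples of $2^{-\ell^3}$. Thus $2^{\ell^3}g(\theta)$ is an integer, which is odd exactly when $W\in A$. One evaluation with $b=\ell^3+2$ decides this.
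\end{proof}

The difficulty need not come from the choice of the initial condition, and averaging as in \cite[Section 5]{hp14} need not reduce it.

\begin{corollary}[Hardness at every initial condition]
There is a POCP satisfying Assumption \ref{free} whose value is the same number $\Omega$ at every point of $X_0$, and such that $\Omega$ cannot be computed within $2^{-b}$ in time polynomial in $b$ unless $\mathrm{EXP}=\mathrm{EXPSPACE}$.
\end{corollary}

\begin{proof}
By padding, there is an EXPSPACE-complete language $A$ decidable in space $O(2^\ell)$ on words of length $\ell$. Let $N(W)$ be the integer with binary expansion $1W$, and let $\Omega:=\sum_{W\in A}2^{-N(W)^2}$. Its first $b$ bits can be computed in space $O(b)$ and time $2^{O(\sqrt b)}$, so the constant function $\Omega$ is realizable. The fractional part of $2^{N(W)^2}\Omega$ is less than $1/4$, and its integer part is odd exactly when $W\in A$. A polynomial-time algorithm for $\Omega$, used with $b=N(W)^2+2$, would therefore decide $A$ in time $2^{O(\ell)}$.
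\end{proof}

\subsection{Polynomial solutions of the dual LP}

Let $\xi_0$ be the uniform probability measure on a sub-box. The averaged dual LP of \cite{hp14} maximizes $\int v(0,\cdot)\,d\xi_0$ subject to
\[
l+\frac{\partial v}{\partial t}+\mathrm{grad}\:v\cdot f\geq0 \:\text{ on } [0,1]\times X\times U,\qquad v(1,\cdot)\leq l_T \:\text{ on } X.
\]
Let $d_k^*$ be its value over polynomials $v$ of degree at most $k$. This is at least the value of any SOS strengthening with the same degree.

\begin{corollary}[Smooth and nowhere analytic value function]
There is a POCP satisfying Assumption \ref{free} whose value function is infinitely differentiable on $X_0$ and analytic at no point of $X_0$. For this problem, there is no sub-box on which $\int v^*d\xi_0-d_k^*$ tends to zero geometrically.
\end{corollary}

\begin{proof}
The function $g(\theta):=\sum_{j\geq1}2^{-j^2}\cos(2^{j+1}\pi\theta)$ is smooth and computable in linear space and polynomial time, so it is realizable. A dyadic translation changes it by a trigonometric polynomial. If it were analytic at one point, it would thus be analytic everywhere, and its Fourier coefficients would decay geometrically in the frequency, which is false.

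Admissible functions satisfy $v(0,\cdot)\leq v^*$ by \cite[Lemma 4]{hp14}, so the gap is an $L^1$ distance. If it decayed geometrically, averaging over $x_2,\ldots,x_n$ would give univariate polynomials of degree $k$ converging geometrically to $g$ in $L^1$ on an interval. By Nikolskii's inequality, applied to consecutive differences, the convergence would be geometric in the uniform norm. By Bernstein's theorem $g$ would then be analytic there, see \cite{dl93} for both results.
\end{proof}

\subsection{Projections of the primal LP}

The primal LP of \cite{hp14} is posed on pairs of nonnegative measures $\mu$ on $[0,1]\times X\times U$ and $\mu_T$ on $\{1\}\times X$ satisfying the Liouville equation
\begin{equation}\label{liouville}
\frac{\partial\mu}{\partial t}+\mathrm{div}\:f\mu+\mu_T=\delta_0\delta_{x_0}.
\end{equation}
Projections of its semidefinite relaxations are semialgebraic. Projections of the LP itself are far more general.

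\begin{corollary}[Convex bodies as moment sets]
Let $K\subset\R^D$ be convex, with nonempty interior, and $\alpha$-recognizable for some $\alpha<1/20$. There is a system satisfying Assumption \ref{free} whose reachable set at time $1$ from $x_0=0$ projects exactly onto $K$ in the first $D$ coordinates. For this system, $K$ is also the set of vectors $\int(x_1,\ldots,x_D)\,d\mu_T$ obtained from the solutions of (\ref{liouville}).
\end{corollary}

\begin{proof}
Take the system of Theorem \ref{penalty}, and append the running integrals $J$ of $P$ and $Y$ of $Q$ as states. Let $\bar y$ be a rational interior point of $K$. By (i) there are positive integers $C$ and $R$ such that, at the final time, $0\leq J\leq R$ and $Y-\bar y\in(1+CJ)(K-\bar y)$. Since $0\leq(1-J/R)^{CR}\leq1/(1+CJ)$, the vector
\[
\bar y+(1-J/R)^{CR}(Y-\bar y)
\]
belongs to $K$ at the final time, and by (ii) it takes every value in $K$. It vanishes initially and its time derivative is polynomial, so we can append it as the first $D$ states. This proves the first assertion.

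The set of moment vectors contains $K$, since each trajectory gives a solution of (\ref{liouville}). For every linear terminal cost in $x_1,\ldots,x_D$, the LP and the control problem have the same value \cite{v93}. Hence every half-space containing $K$ contains the moment vectors, and the two sets coincide.
\end{proof}

\end{document}
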